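# Generalization of Approximate ERM in Stochastic Convex Optimization: Tight Bounds for Every Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic convex optimization asks for a near-minimizer of $F_D(x)=\mathbb E_{f\sim D}[f(x)]$ over the unit ball of $\mathbb R^d$, given $n$ independent 1-Lipschitz convex functions drawn from $D$. Feldman proved that for $n\le d/6$ *some* empirical risk minimizer (ERM) can have constant excess risk. Burla and Livni recently proved this for *every* point that minimizes the empirical risk to within order $n^{-3/2}$.

We determine the optimal form of such a statement. For every $\lambda\le 2^{-10}/\sqrt n$ we construct $\lambda$-strongly convex functions for which every $\lambda$-approximate ERM has excess risk $\Omega(\min\{1,1/(\lambda n)\})$. This matches the classical stability bound up to a constant. For $\lambda\ge1/n$ the construction has dimension $\tilde O(\sqrt n/\lambda)$, and we prove that dimension $\Omega(\sqrt n/\lambda)$ is necessary when $\lambda=o(1/\sqrt n)$. For smooth functions we show that the tight rate is instead $1/\sqrt n+\min\{1,1/(\lambda n^{3/2})\}$. Finally, we show that the sample complexity of ERM is $\Theta(d/\epsilon+1/\epsilon^2)$, with no logarithmic factor and under any tie-breaking rule.

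## 1 Introduction

A common way to minimize an expected loss $F_D$ is to draw a sample $S=(f^1,\dots,f^n)$ from $D$ and minimize the average $F_S=\frac1n\sum_i f^i$. We study this method for 1-Lipschitz convex functions on the Euclidean unit ball, the basic setting of stochastic convex optimization (SCO). Here stochastic gradient descent reaches excess risk $O(1/\sqrt n)$ in every dimension.

Minimizing $F_S$ carries no such guarantee. Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS09] showed that it can fail when $d$ is exponential in $n$. Feldman [Fel16] reduced the dimension to $6n$ and showed that $\Omega(d/\epsilon)$ samples are needed for all ERMs to have excess risk at most $\epsilon$. Carmon, Livni and Yehudayoff [CLY24] proved that $O(d\log(1/\epsilon)/\epsilon+1/\epsilon^2)$ samples suffice.

Feldman's instance also has empirical minimizers that generalize perfectly. He asked whether every point that generalizes can be made noticeably suboptimal for $F_S$, so that any sufficiently accurate optimizer overfits. Call $x$ a *$\lambda$-ERM* if $F_S(x)\le\min F_S+\lambda$. The question is how large the excess risk of the best $\lambda$-ERM can be.

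The strongest known answer is due to Burla and Livni [BL26]. In dimension $6n$ they force constant excess risk on all $\Theta(n^{-3/2})$-ERMs. For $\lambda$-strongly convex functions with $n^{-3/2}\le\lambda\le n^{-1/2}$, they force excess risk $\Omega(1/(\lambda n^{3/2}))$ on all $\Theta(1/(\lambda n^3))$-ERMs. This is a factor $\sqrt n$ below the upper bound $O(1/(\lambda n))$ that follows from stability [BE02, SSSS09]. They ask what happens at accuracies between $n^{-3/2}$ and $n^{-1/2}$, whether $1/(\lambda n)$ is tight, what holds for smooth functions, and how quickly long runs of gradient descent overfit.

### 1.1 Overview of Results

Our main result (Thm. 3.8) is that for all $d\ge n$ and $0<\lambda\le2^{-10}/\sqrt n$ there is a distribution over $\lambda$-strongly convex functions for which, with probability at least $3/4$, **every** $\lambda$-ERM has excess risk
$$\Omega\left(\min\left\{1,\ \frac1{\lambda n},\ \sqrt{\frac{d'}{\lambda n^{5/2}}}\right\}\right),\qquad d'=\max\Big\{n,\frac d{\log^6n}\Big\}.$$
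For $d\ge n^{3/2}\log^6n$ this is optimal up to a constant at every such $\lambda$. In particular, constant excess risk can be forced at accuracy $\Theta(1/n)$, and not at any accuracy $\omega(1/n)$.

**Main construction:** As in [BL26], one block of coordinates records the sample, and a second block is driven to a codeword on which a Feldman-type function overfits. The new ingredient is the way the sample is recorded. To each sample element $z$ we attach a linear test that is nonpositive on the record of every sample containing $z$. If the tests of $S$ sum to at least $s$ on the record of every other sample, we can force overfitting at accuracy of order $s/n$. A normalized histogram gives $s\approx1/\sqrt n$. We obtain constant $s$ by combining hashing with an equality test whose errors are one-sided and small on nearby inputs.

**Linear dimension:** Already for $d=n$ we obtain excess risk $\Omega(\min\{1,(\lambda n^{3/2})^{-1/2}\})$ for all $\lambda$-ERMs (Thm. 3.4). For $\lambda\gg n^{-3/2}$ this improves both the risk and the accuracy in [BL26].

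**Necessity of the dimension:** For $1/n\le\lambda=o(1/\sqrt n)$, the stability bound cannot be attained unless $d=\Omega(\sqrt n/\lambda)$ (Thm. 4.6). The dimension of the main construction is therefore optimal up to the factor $\log^6n$.

**Smoothness:** For 1-smooth functions and $d\ge n$ the tight rate is $1/\sqrt n+\min\{1,1/(\lambda n^{3/2})\}$ (Thms. 3.4 and 4.3). Thus regularization of strength $1/n$ already gives the optimal rate $1/\sqrt n$ for smooth SCO in every dimension.

**Dependence on accuracy:** We remove the logarithm from the bound of [CLY24], and we show that Feldman's $\Omega(d/\epsilon)$ bound holds for smooth functions with a unique minimizer (Cor. 4.2).

**Gradient descent:** Projected gradient descent with $T$ steps of size $\eta$ can have excess risk $\Omega(\min\{1,\eta T/n\})$ (Cor. 3.9). This matches the term $\eta T/n$ in the upper bound of [BFGT20]. The previous bound was $\Omega(\min\{1,\sqrt{\eta T/n^{3/2}}\})$, proved in the smaller dimension $6n$ [BL26].

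## 2 Preliminaries

Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^d$ and $F^*=\min_{\mathcal K}F_D$. The *excess risk* of $x\in\mathcal K$ is $F_D(x)-F^*$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. When $F_S$ is strongly convex, $\hat x(S)$ denotes its minimizer over $\mathcal K$.

All implied constants are absolute, and $n$ exceeds a sufficiently large absolute constant. As in [CLY24], distributions have finite support, which avoids measurability questions. No bound depends on the size of the support.

**Definition 2.1.** A distribution $D$ is *$(n,\lambda,\epsilon)$-hard* if it is supported on 1-Lipschitz, $\lambda$-strongly convex functions on $\mathcal K$ and, with probability at least $3/4$ over $S\sim D^n$, every $\lambda$-ERM has excess risk at least $\epsilon$.

**Lemma 2.2.** Let $D$ be supported on $L$-Lipschitz, $\mu$-strongly convex functions. Suppose that with probability at least $3/4$ all points of $\mathcal K$ within distance $1/16$ of $\hat x(S)$ have excess risk at least $\epsilon$. Then dividing the functions by $L$ gives an $(n,\lambda,\epsilon/L)$-hard distribution for every $\lambda\le\mu/(512L)$.

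*Proof.* After the division, a $\lambda$-ERM $x$ satisfies $\frac{\mu}{2L}\|x-\hat x(S)\|^2\le\lambda$. ∎

We use the following decomposition from [CLY24]. Let the functions be convex and $L$-Lipschitz, extended to $\mathbb R^d$ with the same constant, and let $x^*$ minimize $F_D$ over $\mathcal K$. First-order optimality gives subgradients $g_f\in\partial f(x^*)$ of norm at most $L$ whose mean $G$ satisfies $\ell(x):=\langle G,x-x^*\rangle\ge0$ on $\mathcal K$. Put
$$B_f(x)=f(x)-f(x^*)-\langle g_f,x-x^*\rangle,\qquad \zeta_S=2\Big\|\frac1n\sum_ig_{f^i}-G\Big\|.$$
Each $B_f$ is convex and $2L$-Lipschitz, with values in $[0,4L]$ on $\mathcal K$. Also $\mathbb E\zeta_S^2\le4L^2/n$. Writing $B_D$ and $B_S$ for the population and sample averages of $B_f$, we have on $\mathcal K$
$$F_D(x)-F^*=B_D(x)+\ell(x),\qquad F_S(x)-F_S(x^*)\ge B_S(x)+\ell(x)-\zeta_S.\tag{1}$$

## 3 Lower Bounds for All Approximate Minimizers

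We first recall the upper bound that we will match.

**Theorem 3.1** ([BE02, SSSS09])**.** For $L$-Lipschitz, $\lambda$-strongly convex functions, $\mathbb E F_D(\hat x(S))-F^*\le4L^2/(\lambda n)$.

For functions that are merely convex and 1-Lipschitz, and for $\lambda\le1$, the minimizer of $F_S(x)+\frac\lambda2\|x\|^2$ is a $\lambda$-ERM. By Thm. 3.1 its expected excess risk is $O(\lambda+1/(\lambda n))$. So for $\lambda\le1/\sqrt n$, no lower bound for all $\lambda$-ERMs can exceed order $1/(\lambda n)$, with or without strong convexity. The same reduction applies to Thms. 4.3 and 4.6.

**Throughout this section $0<\lambda\le2^{-10}/\sqrt n$.**

### 3.1 Basic ingredients

A standard example covers excess risk of order $1/\sqrt n$.

**Lemma 3.2.** In every dimension there is an $(n,\lambda,\frac1{256\sqrt n})$-hard distribution over 1-smooth functions.

*Proof.* Take $f_\sigma(x)=\sigma x_1+\|x\|^2/(2\sqrt n)$ with a uniform sign $\sigma$. Then $\|\hat x(S)\|=\min\{1,|\sum_i\sigma_i|/\sqrt n\}$. By the central limit theorem this is at least $1/4$ with probability at least $3/4$. In that case all points within $1/16$ of $\hat x(S)$ have excess risk at least $1/(128\sqrt n)$. Apply Lemma 2.2 with $L=2$. ∎

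The source of overfitting is a direct sum of $r$ copies of a variant of the code construction in [Fel16, Sec. 4].

**Lemma 3.3.** Let $r$ divide $N$. There are points $y_A\in\mathbb R^{6N}$ with $\|y_A\|^2=1/2$, indexed by $A\subseteq[N]$, and convex 1-Lipschitz functions $h_1,\dots,h_N\ge0$ such that:

* (a) $\|y_A-y_{A'}\|^2\le2\min\{1,|A\triangle A'|/r\}$;
* (b) each $h_j^2/2$ is convex and 1-smooth, $h_j(0)=0$, and $h_j(y_A)=0$ whenever $j\in A$;
* (c) if $|A|\le N/2$ and $\|y-y_A\|\le1/16$, then $\frac1N\sum_jh_j(y)\ge\frac1{10\sqrt r}$.

*Proof.* Let $s=N/r$ and $\rho=1/\sqrt{2r}$. Choose unit vectors $w_I\in\mathbb R^{6s}$, for $I\subseteq[s]$, with pairwise inner products at most $1/2$. They can be chosen greedily among normalized sign vectors, since by Hoeffding's inequality each choice excludes a fraction at most $e^{-6s/8}<2^{-s}$.

Identify $[N]$ with $[r]\times[s]$, and let $A_i=\{a:(i,a)\in A\}$. For $y=(y_1,\dots,y_r)$ define
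$$y_A=\rho(w_{A_1},\dots,w_{A_r}),\qquad h_{(i,a)}(y)=\operatorname{dist}(y_i,C_a),\qquad C_a=\operatorname{conv}(\{0\}\cup\{\rho w_I:a\in I\}).$$
Each block in which $A$ and $A'$ differ contributes at most $4\rho^2=2/r$ to the squared distance, which gives (a). Part (b) follows from the definition and the fact that half the squared distance to a closed convex set is convex and 1-smooth.

If $(i,a)\notin A$, then $\langle w_{A_i},\cdot\rangle\le\rho/2$ on $C_a$, so $h_{(i,a)}(y_A)\ge\rho/2$. Hence the average in (c) is at least
$$\frac\rho4-\frac1r\sum_i\|y_i-\rho w_{A_i}\|\ge\frac1{4\sqrt{2r}}-\frac1{16\sqrt r}\ge\frac1{10\sqrt r}.\qquad∎$$

### 3.2 Linear-dimension construction

Here we follow the plan of [BL26]: linear terms write the histogram of the sample into one block, and a fixed convex function links the histogram to a codeword. We obtain the link from the interpolation theorem of Taylor, Hendrickx and Glineur [THG17]. It states that finitely many triples $(x_i,v_i,g_i)$ are the points, values and gradients of a convex $\beta$-smooth function on $\mathbb R^d$ if and only if
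$$v_j-v_i-\langle g_i,x_j-x_i\rangle\ge\frac1{2\beta}\|g_i-g_j\|^2\quad\text{for all }i,j.$$

Let $r$ divide $N$, with $N\le n$ and $7N\le d$. Write $x=(u,y,v)\in\mathbb R^N\times\mathbb R^{6N}\times\mathbb R^{d-7N}$ and set
$$\alpha=\frac{\sqrt N}n,\qquad\mu=\frac{\alpha r}{6N}.$$
For each $c\in\mathbb Z_{\ge0}^N$ with $\|c\|^2\le N/2$, let $u_c=c/\sqrt N$ and $x_c=(u_c,y_{\operatorname{supp}c},0)\in\mathcal K$. The supports of $c$ and $c'$ differ in at most $\|c-c'\|^2$ places. So Lemma 3.3(a) gives
$$\mu\|x_c-x_{c'}\|^2\le\mu\Big(1+\frac{2N}r\Big)\|u_c-u_{c'}\|^2\le\frac\alpha2\|u_c-u_{c'}\|^2.$$
The indefinite quadratic $q(x)=\frac\alpha2\|u\|^2-\frac\mu2\|x\|^2$ therefore satisfies
$$q(x_{c'})-q(x_c)-\langle\nabla q(x_c),x_{c'}-x_c\rangle\ge\frac\alpha4\|u_c-u_{c'}\|^2,$$
$$\|\nabla q(x_c)-\nabla q(x_{c'})\|^2\le\alpha^2\|u_c-u_{c'}\|^2+\mu^2\|x_c-x_{c'}\|^2\le2\alpha^2\|u_c-u_{c'}\|^2.$$
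Hence some convex $4\alpha$-smooth function has the same gradients as $q$ at all the points $x_c$. Adding $\frac\mu2\|x\|^2$ to it gives a $\mu$-strongly convex, $5\alpha$-smooth function $\Psi$ with
$$\nabla\Psi(x_c)=(c/n,0,0).\tag{2}$$
The gradient vanishes for $c=0$, so $\Psi$ is $10\alpha$-Lipschitz on $\mathcal K$.

**Theorem 3.4.** Let $d\ge1$, $m=\min\{n,d\}$ and $\gamma\in\{1/2,1\}$. There is an $(n,\lambda,\epsilon)$-hard distribution in dimension $d$ with
$$\epsilon=\Omega\Big(\frac1{\sqrt n}+\frac mn\min\big\{1,(\lambda n\sqrt m)^{-\gamma}\big\}\Big).$$
For $\gamma=1$ its functions are 1-smooth.

*Proof.* Let $\tilde h_j=h_j$ if $\gamma=1/2$, and $\tilde h_j=h_j^2/2$ if $\gamma=1$. The distribution gives probability $1/(16n)$ to each of
$$f_j(x)=\Psi(x)-u_j+\tilde h_j(y),\qquad j\in[N],$$
and the remaining probability to $\Psi$. These functions are $\mu$-strongly convex and 12-Lipschitz on $\mathcal K$. For $\gamma=1$ they are 12-smooth.

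Let $c_j$ count the occurrences of $f_j$ in $S$. Then $\mathbb E\|c\|^2\le N(\frac1{16}+\frac1{256})\le N/8$, so $\|c\|^2\le N/2$ with probability at least $3/4$. In that case $|\operatorname{supp}c|\le N/2$, and $x_c$ minimizes both summands of
$$F_S(x)=\Big(\Psi(x)-\frac{\langle c,u\rangle}n\Big)+\frac1n\sum_jc_j\tilde h_j(y)$$
by (2) and Lemma 3.3(b). Thus $\hat x(S)=x_c$. If $x\in\mathcal K$ is within $1/16$ of $x_c$, then Lemma 3.3(c), together with Jensen's inequality when $\gamma=1$, gives
$$F_D(x)-F^*\ge F_D(x)-F_D(0)\ge\frac1{16n}\sum_j\tilde h_j(y)-11\alpha\ge\frac N{3200\,nr^\gamma}-\frac{11}{\sqrt n}.\tag{3}$$

It remains to choose the parameters. Put $r=\lceil C_1\lambda n\sqrt m\rceil$ with $C_1=6\cdot12\cdot512$, and let $C_2$ be a large constant. If $m/(nr^\gamma)\le C_2/\sqrt n$, then Lemma 3.2 proves the theorem. Otherwise $r\le m/C_2^2$, so $r$ has a multiple $N\in[m/14,m/7]$. For this $N$, the bound (3) is $\Omega(m/(nr^\gamma))$ and $\mu=r/(6n\sqrt N)\ge12\cdot512\lambda$. Apply Lemma 2.2 with $L=12$. ∎

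### 3.3 Main construction

Let $Z$ be a set with $4n^2\le|Z|\le6n^2$. We build the record of a sample in three steps. The first is an equality test for subsets of $Z$.

**Lemma 3.5.** For every integer $m\ge1$ there are maps $\varphi,\psi$ from subsets of $Z$ to the unit ball of dimension $O(m\log n)$ such that $\langle\psi(A),\varphi(A)\rangle=1/4$ and
$$-\sqrt{|A\triangle A'|/m}\le\langle\psi(A),\varphi(A')\rangle\le0\qquad\text{whenever }1\le|A\triangle A'|\le m.$$

*Proof.* Let $\theta=1/(2mg^2)$ with $g$ standard normal. This is a Lévy variable, with Laplace transform $\mathbb Ee^{-j\theta}=e^{-\sqrt{j/m}}$ for $j\ge0$.

Draw a random set $H\subseteq Z$ as follows. With probability $1/2$, it is uniform. Otherwise, draw $\theta$ and include each element independently with probability $(1-e^{-\theta})/2$. The character $\chi(U)=(-1)^{|H\cap U|}$ then has mean $\frac12e^{-\sqrt{|U|/m}}$ for $U\ne\emptyset$.

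Take $p=\lceil32m\ln(4|Z|)\rceil$ independent characters of this kind and put $\kappa(U)=\frac1p\sum_i\chi_i(U)-\frac12$. Let $1\le|U|\le m$ and $s=\sqrt{|U|/m}$. Then
$$\mathbb E\kappa(U)=-\tfrac12(1-e^{-s})\in[-s/2,-s/4].$$
By Hoeffding's inequality, $\kappa(U)\notin[-s,0]$ with probability at most $2e^{-ps^2/32}\le2(4|Z|)^{-|U|}$. These bounds sum to at most $2/3$, so some choice of characters works for all such $U$. Define
$$\varphi(A)=\frac1{\sqrt2}\Big(\frac{\chi_1(A)}{\sqrt p},\dots,\frac{\chi_p(A)}{\sqrt p},1\Big),\qquad\psi(A)=\frac1{\sqrt2}\Big(\frac{\chi_1(A)}{\sqrt p},\dots,\frac{\chi_p(A)}{\sqrt p},-\frac12\Big).$$
Then $\langle\psi(A),\varphi(A')\rangle=\kappa(A\triangle A')/2$, and $\kappa(\emptyset)=1/2$. ∎

The second step handles pairs of samples at distance at most $K$. The test for $z\in S$ asks whether, inside a region containing $z$, the other sample equals $S\setminus\{z\}$. A positive answer certifies that $z$ is absent from the other sample. The regions come from a random unique-neighbor expander, as in expander codes [SS96]. A checksum makes most of the remaining tests return exactly zero.

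**Lemma 3.6.** Let $1\le K\le4n$ be an integer and let $0<\delta\le1/32$. There is a family $\mathcal G$ containing all but an $n^{-2}$ fraction of the $n$-subsets of $Z$, together with vectors $u_S$ and $a_{z,S}$ (for $z\in S\in\mathcal G$) in the unit ball of dimension $O(n^{3/2}K^{-1/2}\delta^{-2}\log^4n)$, with the following properties. For all $S,T\in\mathcal G$ and $\Delta=|S\triangle T|$:

* (i) $\langle a_{z,S},u_T\rangle\le0$ for $z\in S\cap T$;
* (ii) $\|u_S-u_T\|^2\le\Delta/K$;
* (iii) $\sum_{z\in S}\langle a_{z,S},u_T\rangle$ is always at least $-\delta\sqrt\Delta$, and is at least $2^{-13}\Delta/\sqrt K$ if $\Delta\le K$.

*Proof.* Set
$$q=2^{16}K,\qquad t=\lceil\log_2(8|Z|)\rceil,\qquad b=\lceil\sqrt{n/K}\rceil,\qquad M=\lceil6b\log_2n\rceil.$$
Choose independent uniformly random maps $\phi_1,\dots,\phi_t:Z\to[q]$ and $\omega:Z\to[b]$. The $tq$ indexed sets $\phi_i^{-1}(j)$ are the *regions*, and $\omega(z)$ is the *label* of $z$. Each element lies in exactly $t$ regions.

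*Expansion.* Fix $U$ with $1\le|U|\le K$ and reveal the $t|U|$ values $\phi_i(z)$, $z\in U$, in order. Each repeats an earlier value of the same map with conditional probability at most $2^{-16}$. So the probability of at least $t|U|/8$ repeats is at most $2^{t|U|}2^{-2t|U|}\le(8|Z|)^{-|U|}$. With probability at least $6/7$, this happens for no such $U$.

A region containing $j\ge2$ elements of $U$ accounts for $j-1\ge j/2$ repeats. Hence at most $t|U|/4$ pairs $(z,R)$ with $z\in U\cap R$ have $U\cap R\ne\{z\}$. Taking $U=S\triangle T$ and using $|S\setminus T|=\Delta/2$, we obtain:

> (E) If $\Delta\le K$, then at least $t\Delta/4$ regions meet $S\triangle T$ in a single element, with that element belonging to $S$.

*Load.* Let $\mathcal G$ consist of the $n$-sets that have at most $M$ elements of each label in each region. For a fixed set, region and label, this count is binomial with mean $n/(qb)\le b$. It exceeds $M$ with probability at most $(eb/M)^M\le n^{-6}$. There are $tqb\le n^2$ pairs of a region and a label, so the expected fraction of sets outside $\mathcal G$ is at most $n^{-4}$. By Markov's inequality, we can fix maps for which (E) holds and this fraction is at most $n^{-2}$.

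*The vectors.* Apply Lemma 3.5 with $m=\lceil2M^2/\delta^2\rceil$. Let $\omega(A)=\sum_{z\in A}\omega(z)\bmod(b+1)$, let $e_0,\dots,e_b$ be orthonormal, and write $S_R=S\cap R$. With one block of coordinates per region, define
$$u_T=\frac1{\sqrt{tq}}\bigoplus_Re_{\omega(T_R)}\otimes\varphi(T_R),\qquad a_{z,S}=\frac1{\sqrt t}\bigoplus_{R\ni z}e_{\omega(S_R\setminus\{z\})}\otimes\psi(S_R\setminus\{z\}),$$
where the other blocks of $a_{z,S}$ are zero. Both vectors have norm at most 1. The dimension is $O(tqbm\log n)=O(Kb^3\delta^{-2}\log^4n)$, as claimed.

Let $\Delta_R=|S_R\triangle T_R|$, so that $\sum_R\Delta_R=t\Delta$. The vectors $u_S$ and $u_T$ differ in at most $t\Delta$ blocks. Thus $\|u_S-u_T\|^2\le4\Delta/q$, which proves (ii). Next,
$$\langle a_{z,S},u_T\rangle=\frac1{t\sqrt q}\sum_{R\ni z}\xi_{z,R},\qquad\xi_{z,R}=\mathbf 1\{\omega(z)\equiv\omega(S_R)-\omega(T_R)\}\,\langle\psi(S_R\setminus\{z\}),\varphi(T_R)\rangle.$$
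The two sets being compared have at most $2bM\le m$ elements in total, so Lemma 3.5 applies. If $z\in T$ they are distinct, which proves (i).

For (iii), fix a region $R$. If $\Delta_R=0$, then every $\xi_{z,R}$ vanishes, because no label is $0$ modulo $b+1$. If $\Delta_R\ge1$, then the indicator is nonzero for at most $M$ elements $z\in S_R$, and each of them has
$$\xi_{z,R}\ge-\sqrt{(\Delta_R+1)/m}\ge-\delta\sqrt{\Delta_R}/M.$$
Moreover, $\xi_{z,R}=1/4$ when $z\in S_R$ and $T_R=S_R\setminus\{z\}$. If $I$ denotes the number of regions of this last kind, then
$$\sum_{z\in S}\langle a_{z,S},u_T\rangle\ge\frac1{t\sqrt q}\Big(\frac I4-\delta\sum_R\sqrt{\Delta_R}\Big).$$
Cauchy–Schwarz gives $\sum_R\sqrt{\Delta_R}\le t\sqrt{q\Delta}$, which proves the first bound. If $\Delta\le K$, we use (E) and $\sum_R\sqrt{\Delta_R}\le t\Delta$ instead. The sum is then at least $(\frac1{16}-\delta)\Delta/\sqrt q\ge2^{-13}\Delta/\sqrt K$. ∎

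The third step combines the scales. For each pair of samples, one scale pays for the negative contributions of all the others.

**Lemma 3.7.** Let $1\le k\le n$ be an integer. There is a family $\mathcal G$ containing at least $7/8$ of the $n$-subsets of $Z$, together with vectors $u_S,a_{z,S}$ in the unit ball of dimension $d_k=O(n^{3/2}k^{-1/2}\log^6n)$, such that (i) holds, (ii) holds with $K=k$, and
$$\sum_{z\in S}\langle a_{z,S},u_T\rangle\ge2^{-17}\,\frac{\min\{\Delta,k\}}{\sqrt k}\qquad\text{for all }S,T\in\mathcal G.\tag{4}$$

*Proof.* Let $J=\lceil\log_2(2n/k)\rceil$. Apply Lemma 3.6 with $\delta=2^{-15}/(J+1)$ at each scale $K_j=2^jk$, $0\le j\le J$. Intersect the families. Concatenate the vectors after multiplying those of scale $j$ by $\sqrt{w_j}$, where
$$w_j=\frac{2^{-j/2}}8+\frac1{2(J+1)},\qquad\sum_jw_j\le1.$$
The norm bounds, (i) and (ii) are inherited, and the dimension bounds form a geometric series.

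If $\Delta\le k$, every scale contributes a nonnegative amount to (4), and scale 0 contributes at least $2^{-16}\Delta/\sqrt k$. Otherwise, since $\Delta\le2n\le K_J$, some $j$ satisfies $K_j/2<\Delta\le K_j$. This scale contributes at least
$$2^{-14}w_j\sqrt{K_j}\ge2^{-17}\sqrt k+\delta\sqrt\Delta.$$
The other scales together contribute at least $-\delta\sqrt\Delta$. ∎

We can now define the functions. Fix integers $1\le r\le k\le n$ and a multiple $N\in[2n,3n]$ of $r$. Let $Z=[N]\times[2n]$, and let $\pi:Z\to[N]$ be the projection. Assume $d\ge d_k+6N$ and write $x=(u,y,v)\in\mathbb R^{d_k}\times\mathbb R^{6N}\times\mathbb R^{d-d_k-6N}$. Using Lemmas 3.3 and 3.7, put for $z\in S\in\mathcal G$
$$x_S=(u_S/\sqrt2,\ y_{\pi(S)},\ 0)\in\mathcal K,\qquad\bar a_S=\frac1n\sum_{z'\in S}a_{z',S},\qquad\mu=\frac{2^{-18}r}{n\sqrt k},$$
$$q_{z,S}(x)=\sqrt2\,\langle a_{z,S}-\bar a_S,u\rangle+\frac\mu2\|x-x_S\|^2.$$
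Let $D$ be the distribution of
$$f_z(x)=\max\Big\{\frac\mu2(\|x\|^2-1),\ \max_{S\in\mathcal G:\,z\in S}q_{z,S}(x)\Big\}+h_{\pi(z)}(y)\tag{5}$$
for uniform $z\in Z$. On $\mathcal K$, each $f_z$ is $\mu$-strongly convex and 4-Lipschitz, and $|f_z|\le4$.

**Theorem 3.8 (main).** Let $d\ge n$, $d'=\max\{n,d/\log^6n\}$ and $0<\lambda\le2^{-10}/\sqrt n$. There is an $(n,\lambda,\Omega(\epsilon_0))$-hard distribution in dimension $d$, where
$$\epsilon_0=\min\left\{1,\ \frac1{\lambda n},\ \sqrt{\frac{d'}{\lambda n^{5/2}}}\right\}.$$
In particular, $\epsilon_0=\min\{1,1/(\lambda n)\}$ whenever $d\ge\min\{n^{3/2},\sqrt n/\lambda\}\log^6n$.

*Proof.* We analyze (5) and then choose $r$ and $k$.

*The empirical minimizer.* Let $S,T\in\mathcal G$. Property (ii), Lemma 3.3(a) and $r\le k$ give $\|x_S-x_T\|^2\le4\min\{\Delta,r\}/r$. By (4) and the choice of $\mu$,
$$\frac\mu2\|x_S-x_T\|^2\le\langle\bar a_S,u_T\rangle.$$
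Together with (i), this shows that $q_{z,S}(x_T)\le0$ for all $z\in S\cap T$. Also $h_{\pi(z)}(y_{\pi(T)})=0$ for $z\in T$. Hence $f_z(x_T)\le0$ for every $z\in T$.

The $n$ draws from $Z$ are distinct with probability at least $7/8$. So with probability at least $3/4$ they form a set $S\in\mathcal G$. For such a sample $F_S(x_S)\le0$. On the other hand, the linear parts of the functions $q_{z,S}$ sum to zero, so
$$F_S(x)\ge\frac1n\sum_{z\in S}q_{z,S}(x)=\frac\mu2\|x-x_S\|^2.$$
Therefore $\hat x(S)=x_S$ and $\min F_S=0$.

*The excess risk.* By Chebyshev's inequality, each of the events $|F_S(x^*)-F^*|>8/\sqrt n$ and $\zeta_S>16/\sqrt n$ has probability at most $1/4$. Some sample in $\mathcal G$ thus avoids both. For this sample, (1) gives
$$0=\min F_S\ge F_S(x^*)-\zeta_S\ge F^*-24/\sqrt n.$$
Now take any $S\in\mathcal G$ and any $x\in\mathcal K$ within $1/16$ of $x_S$. The maximum in (5) is at least $-\mu/2\ge-1/\sqrt n$, and $|\pi(S)|\le N/2$. By Lemma 3.3(c),
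$$F_D(x)-F^*\ge\frac1{10\sqrt r}-\frac{25}{\sqrt n}.\tag{6}$$

*The parameters.* Fix $C_0\ge1$ such that $d_k\le\frac12C_0n^{3/2}k^{-1/2}\log^6n$. Choose $C_1$ large in terms of $C_0$, and then $C_2$ large in terms of $C_1$. If $d'\le C_0n$, the claim follows from Thm. 3.4 with $\gamma=1/2$. If $\epsilon_0\le C_2/\sqrt n$, it follows from Lemma 3.2. Otherwise $d'=d/\log^6n$, and we take
$$r=\lceil C_1/\epsilon_0^2\rceil,\qquad k=\max\big\{r,\ \lceil(C_0n^{3/2}/d')^2\rceil\big\}.$$
Then $r\le n/500^2$, $k\le n$ and $d_k+6N\le d/2+18n\le d$. The bound (6) is at least $1/(20\sqrt r)=\Omega(\epsilon_0)$. Finally, the definition of $\epsilon_0$ gives
$$\mu\ge2^{-19}\min\Big\{\frac{\sqrt r}n,\frac{rd'}{C_0n^{5/2}}\Big\}\ge2^{-19}\min\Big\{\sqrt{C_1},\frac{C_1}{C_0}\Big\}\lambda\ge4\cdot512\lambda.$$
Apply Lemma 2.2 with $L=4$. ∎

### 3.4 Gradient descent

Consider projected subgradient descent on $F_S$, started at the origin, with $T$ steps of size $\eta$. By the standard regret bound, the average of the $T$ query points is a $(\frac1{2\eta T}+\frac\eta2)$-ERM. If $\eta^2T\le1$, it is therefore a $\lambda$-ERM for $\lambda=1/(\eta T)$, and Thm. 3.8 gives the following.

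**Corollary 3.9.** Let $\eta^2T\le1$, $\eta T\ge2^{10}\sqrt n$ and $d\ge n^{3/2}\log^6n$. For some distribution over 1-Lipschitz convex functions, with probability at least $3/4$, the averaged iterate has excess risk $\Omega(\min\{1,\eta T/n\})$ for every choice of subgradients.

Tight bounds for the remaining ranges of $\eta$ and $T$ were already known; see [BFGT20, Liv24] and the discussion in [BL26].

## 4 Upper Bounds

In this section all functions are convex and 1-Lipschitz on $\mathcal K$.

### 4.1 Dependence on $\epsilon$

The proof in [CLY24] compares $B_D$ with $B_S$ on a single $\epsilon$-net, which costs a factor $\log(1/\epsilon)$. We use a separate net for each level of $B_f$. Fine nets are then needed only at levels that contribute little to the mean.

**Theorem 4.1.** With probability at least $1-\delta$, for all $\tau\ge0$, every $\tau$-ERM has excess risk
$$O\Big(\tau+\frac dn+\sqrt{\frac{\ln(2/\delta)}n}\Big).$$

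*Proof.* For $j\ge0$, let $t_j=2^{-j}$ and let $\mathcal N_j\subseteq\mathcal K$ be a $t_j/2$-net of size at most $(5\cdot2^j)^d$. Write $P_D$ and $P_S$ for the population and empirical probability over $f$. By the multiplicative Chernoff bound, a fixed event $E$ satisfies $P_D(E)\le2P_S(E)+8\ln(1/\delta')/n$ except with probability $\delta'$.

Apply this to the events $\{B_f(y)>2t_j\}$, for $y\in\mathcal N_j$, with $\delta'=2^{-j-2}\delta/|\mathcal N_j|$. Since $B_f$ is 2-Lipschitz, with probability at least $1-\delta/2$ all $x\in\mathcal K$ and $j\ge0$ satisfy
$$P_D(B_f(x)>3t_j)\le2P_S(B_f(x)>t_j)+O\Big(\frac{d(j+1)+\ln(1/\delta)}n\Big).$$
Every $s\in[0,4]$ satisfies $s\le3\sum_jt_j\mathbf 1\{s>3t_j\}$ and $\sum_jt_j\mathbf 1\{s>t_j\}\le2s$. Multiplying the last display by $3t_j$ and summing over $j$ therefore gives
$$B_D(x)\le12B_S(x)+O\big((d+\ln(1/\delta))/n\big).$$
By (1), a $\tau$-ERM has $B_S(x)+\ell(x)\le\tau+\zeta_S$. Its excess risk is thus at most $12(\tau+\zeta_S)+O((d+\ln(1/\delta))/n)$. McDiarmid's inequality gives $\zeta_S=O(\sqrt{\ln(2/\delta)/n})$ with probability at least $1-\delta/2$. The term $\ln(1/\delta)/n$ can be absorbed because the excess risk never exceeds 2. ∎

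Thm. 3.4 with $\gamma=1$ and $\lambda=2^{-10}n^{-3/2}$ gives the matching lower bound $\Omega(1/\sqrt n+\min\{1,d/n\})$.

**Corollary 4.2.** For $\epsilon$ below an absolute constant, the sample complexity of ERM at confidence $1/2$ is $\Theta(d/\epsilon+1/\epsilon^2)$ under every tie-breaking rule. The same holds for the class of 1-smooth functions.

### 4.2 Replacing one sample

From now on the functions are also $\lambda$-strongly convex. Let $X=\hat x(S)$. As functions of $S$, choose subgradients $g_i\in\partial f^i(X)$ of norm at most 1 such that
$$\Big\langle\sum_ig_i,\ x-X\Big\rangle\ge0\qquad\text{for all }x\in\mathcal K.\tag{7}$$
Let $X^j$ and $g_i^j$ be the same objects after $f^j$ is replaced by an independent copy. Adding (7) for the two samples gives
$$\sum_{i\ne j}\langle g_i-g_i^j,X-X^j\rangle\le\langle g_j-g_j^j,X^j-X\rangle.\tag{8}$$
Define
$$\Gamma=\frac1n\sum_j\mathbb E\langle g_j,X^j-X\rangle.$$
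By exchangeability, the expectation of the right side of (8), averaged over $j$, is $2\Gamma$. By strong convexity, the left side is at least $\lambda(n-1)\|X-X^j\|^2$. Consequently
$$\|X-X^j\|\le\sigma:=\min\Big\{2,\frac4{\lambda n}\Big\},\qquad\mathbb E\|X-X^j\|^2\le\frac{4\Gamma}{\lambda n}.\tag{9}$$
Since $\mathbb EF_S(X)\le F^*$, we also have the usual stability inequality
$$\mathbb EF_D(X)-F^*\le\frac1n\sum_j\mathbb E[f^j(X^j)-f^j(X)].\tag{10}$$
Both remaining theorems follow from bounds on $\Gamma$.

### 4.3 Smoothness helps

The second-moment calculation below is of the kind used for stable algorithms in [FV18, BKZ20] and, in Hilbert spaces, in [NN26]. Here the sensitivities that enter it are themselves controlled by $\Gamma$.

**Theorem 4.3.** If the functions are also $\beta$-smooth, then in every dimension
$$\mathbb EF_D(\hat x(S))-F^*\le\Big(\frac1{\sqrt n}+\frac\beta n\Big)\Big(1+\frac{2\beta}{\lambda n}\Big).$$

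*Proof.* Take $g_i=\nabla f^i(X)$. For $i\ne j$ we have $\|g_i-g_i^j\|^2\le\beta\langle g_i-g_i^j,X-X^j\rangle$. For $C^2$ functions this holds because the gradient difference equals $H(X-X^j)$ for an averaged Hessian $0\preceq H\preceq\beta I$. The general case follows by mollification and continuity.

Let $\mathbb E_j$ average over $f^j$, and let $\partial_j=\mathrm{Id}-\mathbb E_j$. These are commuting orthogonal projections on the space of vector-valued functions of $S$. By (8),
$$\sum_{i\ne j}\mathbb E\|\partial_jg_i\|^2=\frac12\sum_{i\ne j}\mathbb E\|g_i-g_i^j\|^2\le\beta n\Gamma,$$
where the sums run over ordered pairs. Commutativity gives $\mathbb E\langle\partial_ig_i,\partial_jg_j\rangle=\mathbb E\langle\partial_jg_i,\partial_ig_j\rangle$. Therefore
$$\mathbb E\Big\|\sum_j\partial_jg_j\Big\|^2\le n+\sum_{i\ne j}\mathbb E\|\partial_jg_i\|^2\le n+\beta n\Gamma.$$
On the other hand,
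$$n\Gamma=-\sum_j\mathbb E\langle g_j,\partial_jX\rangle=-\mathbb E\Big\langle\sum_j\partial_jg_j,X\Big\rangle.$$
Since $\|X\|\le1$, we get $(n\Gamma)^2\le n+\beta n\Gamma$, and so $n\Gamma\le\sqrt n+\beta$. By smoothness, the right side of (10) is at most $\Gamma+\frac\beta2\mathbb E\|X-X^1\|^2$. Now use (9). ∎

For $\beta=1$ and $d\ge n$, this bound and the trivial bound 2 match Thm. 3.4 for every $\lambda\le2^{-10}/\sqrt n$.

### 4.4 Linear dimension does not suffice

To bound $\Gamma$ without smoothness, we show that $X$ generalizes after it is shrunk toward its mean. We write the shrunken point as the mean of $X$ under a tilted distribution of the sample, and bound its risk by the relative entropy of the tilt. As in information-theoretic generalization bounds [XR17], the basic tool is the Donsker–Varadhan inequality
$$\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\phi.\tag{11}$$
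The first lemma is an analogue, for exponential tilts, of the bound of Latała and Nayar on $Z_p$-norms of random vectors [LN20].

**Lemma 4.4.** Let $P$ be a distribution on a finite set, let $V$ be an $\mathbb R^p$-valued function with mean zero under $P$, and let $0<t<1$. For each $v$ in the support of $V$ there is a distribution $Q_v\ll P$ with $\mathbb E_{Q_v}V=tv$, such that
$$\sum_vP(V=v)\,\mathrm{KL}(Q_v\|P)\le p\,t\ln\frac1{1-t}.$$

*Proof.* Let $\Lambda(\theta)=\ln\mathbb E_Pe^{\langle\theta,V\rangle}$. The mean $0$ lies in the relative interior of the convex hull of the support of $V$, and hence so does $tv$. Therefore some exponential tilt $Q_v=e^{\langle\theta_v,V\rangle-\Lambda(\theta_v)}P$ has mean $tv$. Its relative entropy is $t\langle\theta_v,v\rangle-\Lambda(\theta_v)$.

Take copies $V_0,V_1,\dots$ of $V$ and Gaussian vectors $\xi_j\sim N(0,s^2I)$ with $s>0$, all independent. Put
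$$Y=\sum_{j\ge0}(1-t)^j(V_j+\xi_j).$$
Then $Y=V_0+\xi_0+(1-t)Y'$, where $Y'$ has the law of $Y$ and is independent of $(V_0,\xi_0)$. The differential entropy $h(Y)$ is finite. Adding independent noise does not decrease entropy, so
$$I(V_0;Y)=h(Y)-h(\xi_0+(1-t)Y')\le h(Y)-h((1-t)Y')=p\ln\frac1{1-t}.$$
Convexity and $\Lambda(0)=0$ give $\Lambda((1-t)^j\theta)\le(1-t)^j\Lambda(\theta)$. Hence
$$\ln\mathbb Ee^{\langle\theta,Y\rangle}\le\frac1t\Big(\Lambda(\theta)+\frac{s^2\|\theta\|^2}2\Big).$$
Apply (11) to $\langle\theta_v,Y\rangle$, comparing the law of $Y$ given $V_0=v$ with the law of $Y$. Since $\mathbb E[Y\mid V_0=v]=v$, averaging over $v$ yields
$$\mathbb E\langle\theta_V,V\rangle\le p\ln\frac1{1-t}+\frac1t\,\mathbb E\Big[\Lambda(\theta_V)+\frac{s^2\|\theta_V\|^2}2\Big].$$
Multiply by $t$ and let $s\to0$. ∎

With $\sigma$ as in (9), define the following function of $S$:
$$W=B_S(X)+\mathbb E_{f\sim D}\big(B_f(X)-2\sigma\big)_+.$$
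By (1), $\mathbb E[B_S(X)+\ell(X)]\le\mathbb E\zeta_S\le2/\sqrt n$. If $f$ is the function that replaces $f^1$, then (9) gives $(B_f(X)-2\sigma)_+\le B_f(X^1)$, and the right side has expectation $\mathbb EB_S(X)$. Thus $\mathbb EW\le4/\sqrt n$.

**Lemma 4.5.** Every distribution $Q\ll D^n$ of the sample satisfies
$$B_D(\mathbb E_QX)\le2\,\mathbb E_QW+\frac4{\sqrt n}+\frac{4\sigma}n\mathrm{KL}(Q\|D^n).$$

*Proof.* Let $M_j=\mathbb E_Q[X\mid f^1,\dots,f^j]\in\mathcal K$. Let $Q_j$ be the conditional law of $f^j$ under $Q$, given the preceding functions.

Suppose $0\le\phi\le2\sigma$. Applying (11) to $-\phi/(2\sigma)$ and using $e^{-s}\le1-s/2$ on $[0,1]$ gives
$$\mathbb E_D\phi\le2\,\mathbb E_{Q_j}\phi+4\sigma\,\mathrm{KL}(Q_j\|D).$$
Use this with $\phi(f)=\min\{B_f(M_{j-1}),2\sigma\}$. Together with Jensen's inequality, it gives
$$B_D(M_0)\le\mathbb E_QB_D(M_{j-1})\le2\,\mathbb E_QB_{f^j}(M_{j-1})+4\sigma\,\mathbb E_Q\mathrm{KL}(Q_j\|D)+\mathbb E_Q\mathbb E_{f\sim D}\big(B_f(X)-2\sigma\big)_+.$$
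The Lipschitz bound, followed by Jensen's inequality conditional on $f^1,\dots,f^j$, gives
$$\mathbb E_QB_{f^j}(M_{j-1})\le\mathbb E_QB_{f^j}(X)+2\,\mathbb E_Q\|M_j-M_{j-1}\|.$$
Now average over $j$. The relative entropies sum to $\mathrm{KL}(Q\|D^n)$ by the chain rule. The martingale increments are orthogonal, so $\sum_j\mathbb E_Q\|M_j-M_{j-1}\|^2\le1$. Hence $\frac1n\sum_j\mathbb E_Q\|M_j-M_{j-1}\|\le1/\sqrt n$. ∎

**Theorem 4.6.** For 1-Lipschitz, $\lambda$-strongly convex functions in dimension $d$,
$$\mathbb EF_D(\hat x(S))-F^*=O\left(\Big(\frac1{\lambda n^{3/2}}\Big)^{1/2}+\Big(\frac d{\lambda^2n^{7/2}(1+\lambda n)}\Big)^{1/4}\right).$$
In particular, the expected excess risk is at most $\frac1{\lambda n}\cdot O\big((\lambda\sqrt n)^{1/2}+(\lambda d/\sqrt n)^{1/4}\big)$.

*Proof.* Let $0<t\le1/2$, $\bar x=\mathbb EX$ and $X_t=\bar x+t(X-\bar x)$. Apply Lemma 4.4 with $P=D^n$ and $V=(X-\bar x,\ W-\mathbb EW)\in\mathbb R^{d+1}$. For each sample we obtain a tilt under which the mean of $X$ is that sample's value of $X_t$, and the mean of $W$ is that sample's value of $\mathbb EW+t(W-\mathbb EW)$. The average relative entropy of these tilts is at most $(d+1)t\ln\frac1{1-t}\le4dt^2$. Lemma 4.5 then gives
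$$\mathbb EB_D(X_t)\le\frac{12}{\sqrt n}+\frac{16\sigma dt^2}n.$$
We also have $\mathbb E\ell(X_t)=\mathbb E\ell(X)\le2/\sqrt n$ and, by (1), $\mathbb EF_S(X)\ge F^*-2/\sqrt n$. Therefore
$$\mathbb EF_D(X_t)-\mathbb EF_S(X)\le\frac{16}{\sqrt n}+\frac{16\sigma dt^2}n.\tag{12}$$

Next, the subgradient inequality gives
$$f^j\big(\bar x+t(X^j-\bar x)\big)-f^j(X)\ge t\langle g_j,X^j-X\rangle+(1-t)\langle g_j,\bar x-X\rangle.$$
Average over $j$ and take expectations. The average of the last term is nonnegative by (7), and $f^j$ is independent of $X^j$. So the left side of (12) is at least $t\Gamma$. Choosing $t=\min\{1/2,\ n^{1/4}/\sqrt{\sigma d}\}$ gives
$$\Gamma=O\big(n^{-1/2}+\sqrt{\sigma d}\;n^{-3/4}\big).$$
By (9) and (10), the expected excess risk is at most $\sqrt{4\Gamma/(\lambda n)}$. Substituting $\sigma\le6/(1+\lambda n)$ completes the proof. ∎

## 5 Discussion

When the dimension is unrestricted, our results determine the worst-case excess risk of the best $\lambda$-ERM up to constants for all $\lambda\le2^{-10}/\sqrt n$, both with and without smoothness. Overfitting can be forced at optimization accuracy of order $1/n$ for Lipschitz functions, and only at order $n^{-3/2}$ for smooth ones. This contrasts with the worst ERM, whose sample complexity is unaffected by smoothness.

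We do not settle every intermediate dimension. For $n\le d\le n^{3/2}$, the largest accuracy at which constant excess risk can be forced lies between $\Omega(d'/n^{5/2})$ and $O(\sqrt d/n^{7/4})$. These bounds agree up to logarithms at $d=n^{3/2}$. At $d=n$ they leave the range from $n^{-3/2}$ to $n^{-5/4}$ open. In addition, the function (5) is a maximum over exponentially many terms. We do not know whether the optimal rate can be attained with efficiently computable functions, as Feldman's lower bound can.
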